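# How many components does a smooth deconvolution test need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonnegative variable $Y$ is observed through an independent nonnegative additive noise of known law. Pommeret's test of the law of $Y$ is built from weighted Laguerre or Meixner coefficients. We ask which coefficients can be discarded without losing consistency against any alternative. Half of them always can. For gamma, geometric and many other noises this is the limit, and we give the exact condition. If the noise is flat at the origin, as the lognormal law is, about $k^{3/4}$ of the first $k$ coefficients suffice. For infinitely divisible noise the exponent $3/4$ is optimal, and an integral test locates the boundary.

## Contents

1. Introduction
2. Method
3. The different cases
4. Illustrations
5. Appendix: Cut-off functions and Laguerre polynomials

## 1. Introduction

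Suppose that we observe independent copies of

$$X=Y+Z,\tag{1.1}$$

where $Y$ and $Z$ are independent and nonnegative, $Y$ has an unknown density $f$, and $Z$ has a known law $G$. Tests of $H_0:f=f_0$ were obtained by Fourier methods in (5) and (9), and by score methods in (13). Pommeret (15) chooses a reference density $m$ with orthogonal polynomials $Q_j$, and compares the empirical means of $Q_j(X)m(X)$, $j\ge1$, with their null values. The number of components is selected by Schwarz's rule, as in (14).

In the Laguerre and Meixner cases the functions $Q_jm$ are redundant. Indeed (15) leaves out $j=0$, although $Q_0m$ is not constant. We ask how much more can be left out. For which sets $\Lambda=\{\lambda_1<\lambda_2<\cdots\}$ of positive integers is the test that uses only the indices in $\Lambda$ consistent against every alternative?

The answer depends on the noise. The condition

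$$\int_1^\infty \exp\Big(2\sum_{\lambda_i<r}\frac1{\lambda_i}\Big)\frac{dr}{r^2}=\infty,\tag{1.2}$$

which requires roughly one index in two, is always sufficient. It is necessary for the noises simulated in (15). Now call $G$ *flat* if

$$\liminf_{x\downarrow0}x^{-r}\,\mathbb P(Z\le x)=0\qquad\text{for every }r>0 .$$

Our main result is a dichotomy for infinitely divisible noise in the Laguerre case. If $G$ is not flat, (1.2) is necessary and sufficient. If $G$ is flat, and $\lambda_{i+1}-\lambda_i\asymp\lambda_i^{1/4}\kappa(\lambda_i)$ with $\kappa(t)=t^{o(1)}$ nondecreasing, the necessary and sufficient condition becomes

$$\int_1^\infty\frac{dt}{t\,\kappa(t)^2}=\infty .\tag{1.3}$$

When the relevant condition fails and $Z$ has finite variance, every null density that is locally bounded below has an alternative against which the test is inconsistent.

Condition (1.2) is the criterion of Fuchs (7) for completeness of $\{t^{\lambda_i}e^{-t}\}$ in $L^2(0,\infty)$; see (10) for other weights. Boas and Pollard (3, 4) related this problem to finite differences and to Laguerre polynomials, and showed that $\{e^{-x}L_{2j}(x)\}$ is complete. Without noise and without a positivity constraint, the role of (1.2) is therefore classical. Our contribution there is the converse for a prescribed noise and a prescribed null. To our knowledge, the effect of the noise and the threshold (1.3) are new.

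Uniqueness theorems for flat power series (6), and for Hermite and Laguerre expansions vanishing near the origin (8), assume that all coefficients decay quickly. We assume only that they vanish on a set of density zero. Two ideas come from work on Fourier uniqueness pairs: deducing decay from zeros (16, 12), and obtaining non-uniqueness from approximate interpolation (2).

Section 2 reduces the question to a uniqueness problem and prepares the tools. Section 3 contains the theorems, Section 4 gives examples, and the Appendix proves three auxiliary lemmas.

## 2. Method

We consider two settings from (15).

* In the *continuous case* the sample space is $[0,\infty)$, $m(x)=e^{-x}$, and $Q_j=L_j$ is the Laguerre polynomial.
* In the *discrete case* it is $\mathbb N=\{0,1,\dots\}$, $m(x)=(1-p)p^x$ with $0<p<1$, and $Q_j$ is the Meixner polynomial.

The $Q_j$ are taken orthonormal for $m$. Then $|Q_jm|\le1$, because $|L_j(x)|\le e^{x/2}$ in the first case and $Q_j^2m\le1$ in the second. The law $G$ need not have a density. For a finite signed measure or integrable function $\delta$, with total variation $\|\delta\|$, write

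$$a_j(\delta)=\int Q_jm\,d\delta,\qquad \widehat\delta(s)=\int e^{-sx}\,\delta(dx).$$

**Definition 2.1.** A density $f\neq f_0$ is an *invisible alternative* to $f_0$ if $a_j(f*G)=a_j(f_0*G)$ for all $j\in\Lambda$. The set $\Lambda$ is *determining* for $G$ if no density has an invisible alternative. It is *blind* for $G$ if every density with a positive infimum on each bounded part of the sample space has one.

To connect this with the test, put

$$B_k=\Big(\frac1{\sqrt n}\sum_{i=1}^n\big(Q_{\lambda_l}(X_i)m(X_i)-a_{\lambda_l}(f_0*G)\big)\Big)_{1\le l\le k}.$$

Let $\Sigma_k$ be its null covariance matrix, with smallest eigenvalue $\eta_k>0$, and let $T_k=B_k^T\Sigma_k^{-1}B_k$. Let $S_n$ be the smallest maximizer of $T_k-k\log n$ over $1\le k\le k(n)$. We use the growth condition of (15).

**Proposition 2.1.** *Assume that $k(n)\to\infty$ and $\log k(n)=o(\eta_{k(n)}\log n)$. Under $H_0$, $T_{S_n}$ converges in law to $\chi_1^2$. Under an invisible alternative it converges in law to a multiple of $\chi^2_1$. Under any other alternative it tends to infinity in probability.*

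*Proof.* In the first two situations $B_k$ is centred, so $\mathbb E|B_k|^2\le k$. If $S_n=k\in(2^l,2^{l+1}]$, then $T_k\ge(k-1)\log n$, and so $|B_{2^{l+1}}|^2\ge\eta_{k(n)}2^l\log n$. Markov's inequality gives

$$\mathbb P(S_n\ge2)\le\frac{2(1+\log_2k(n))}{\eta_{k(n)}\log n}\longrightarrow0,$$

and the central limit theorem applies to $T_1$. In the third situation $T_k/n$ has a positive limit for some fixed $k$, and $T_{S_n}\ge T_k-k\log n$ for large $n$. □

Thus $\Lambda$ is determining exactly when the test is consistent for every null and every alternative. To study this property, put $s=1/(1-z)$. The classical generating functions

$$\sum_jL_j(x)z^j=\frac{e^{-xz/(1-z)}}{1-z},\qquad \sum_jp^{-j/2}Q_j(x)z^j=\frac{(1-z/p)^x}{(1-z)^{x+1}}$$

give, near $z=0$,

$$A(z):=\sum_ja_j(\delta)z^j=s\,\widehat\delta(s)\qquad\text{(continuous case)},\tag{2.1}$$

$$A(z):=\sum_jp^{-j/2}a_j(\delta)z^j=(1-p)s\sum_x\delta(x)\big(1-(1-p)s\big)^x\qquad\text{(discrete case)}.\tag{2.2}$$

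Hence $A$ is analytic and $|A(z)|\le\|\delta\|/|1-z|$ in the half-plane $\Re z<1$, respectively $\Re z<(1+p)/2$. If $A\equiv0$ for $\delta=(f-f_0)*G$, then $\delta=0$. This gives $f=f_0$, since $\widehat G>0$ on $(0,\infty)$.

The next lemma measures the redundancy. Write $\nabla a_j=a_{j+1}-a_j$.

**Lemma 2.1.** *In the continuous case, $|\nabla^ka_j(\delta)|\le\|\delta\|(2k/j)^{k/2}$ for $j\ge2$ and $k\ge1$.*

*Proof.* The number $\nabla^ka_j$ is the coefficient of $z^{j+k}$ in $(1-z)^kA(z)$. The integrand in Cauchy's formula is $O(|z|^{-2})$, so the contour can be opened into a vertical line. Letting the line tend to $\Re z=1$, we get

$$|\nabla^ka_j|\le\frac{\|\delta\|}{2\pi}\int_{\mathbb R}\frac{|y|^{k-1}\,dy}{(1+y^2)^{(j+k+1)/2}}=\frac{\|\delta\|}{2\pi}\int_0^1u^{k/2-1}(1-u)^{(j-1)/2}du .$$

The last integral is at most $\Gamma(k/2)(4/j)^{k/2}$, and $\Gamma(k/2)\le2\pi(k/2)^{k/2}$. □

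**Remark 2.1.** Apply the lemma to point masses with $j=2k$. When all components are used, it gives $\eta_{3k}\le\binom{2k}k^{-1}$ for every null. The growth condition of (15) then forces $k(n)=O(\log\log n)$.

Invisible alternatives will come from the following observation.

**Lemma 2.2.** *Let $\Delta\ne0$ be a bounded integrable real function on the sample space, with total mass zero and $a_j(\Delta*G)=0$ for $j\in\Lambda$. Then $\Lambda$ is not determining. If also $\Delta(x)\ge0$ for large $x$, then $\Lambda$ is blind.*

*Proof.* For the first claim, normalize the positive and negative parts of $\Delta$. For the second, take $f=f_0+\varepsilon\Delta$ with $\varepsilon>0$ small. □

Positivity at infinity will follow from two elementary facts.

**(C)** Suppose that $u_\beta(x)\sim c_\beta x^{-1-\beta}$ as $x\to\infty$, with $c_\beta\ne0$, for infinitely many $\beta\in(0,1)$. Any finite system of homogeneous linear conditions is satisfied by a nontrivial finite combination of the $u_\beta$. Up to sign, that combination is asymptotic to $cx^{-1-\beta}$ with $c>0$, where $\beta$ is the smallest exponent present.

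**(T)** Let $u$ be bounded, with $u(x)\sim cx^{-1-\beta}$ and $0<\beta<1$. Let $\xi$ be a signed measure on $\mathbb R$ or $\mathbb Z$ of mass one, with $\int(1+y^2)\,|\xi|(dy)<\infty$. Then $\xi*u(x)\sim cx^{-1-\beta}$. Indeed, dominated convergence applies on $y\le x/2$, and the rest contributes $O(x^{-2})$.

Finally we must divide by the noise. An infinitely divisible law on $[0,\infty)$ has a Laplace transform

$$\widehat G(s)=\exp\Big(-x_0s-\int_0^\infty(1-e^{-sx})\rho(dx)\Big),\qquad x_0\ge0,\quad\int\min(1,x)\,\rho(dx)<\infty .$$

Call *weight* a nondecreasing unbounded function $\Omega\ge0$ on $[0,\infty)$ with $\int_1^\infty\Omega(t)t^{-2}dt<\infty$.

**Lemma 2.3.** *Let $G$ be infinitely divisible on $[0,\infty)$. There is a product*

$$\Pi(s)=\prod_k(1-s^2/\tau_k^2)=\sum_k\pi_ks^k,\qquad\tau_k\ge1,\quad\sum_k1/\tau_k<\infty,$$

*of degree $D\le\infty$, with the following property. Let $\delta\in C^D(\mathbb R)$ be real and vanish on $(-\infty,x_0]$, and suppose that*

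$$[\delta](x):=\sum_k|\pi_k|\,|\delta^{(k)}(x)|$$

*is bounded and integrable. Then $\delta=\Delta*G$ for a bounded integrable real function $\Delta$ carried by $[0,\infty)$. If moreover $\mathbb EZ^2<\infty$ and $\Pi(\partial)\delta\sim cx^{-1-\beta}$ with $0<\beta<1$, then $\Delta\sim cx^{-1-\beta}$.*

*If $G$ is not flat, then $x_0=0$ and $D$ can be taken finite.*

*Proof.* Put $\phi(s)=\int_{(0,1]}(1-e^{-sx})\rho(dx)$. This function is entire, and it is $o(|s|)$ uniformly on $\Re s\ge0$. In the strip $|\Re s|\le1/2$,

$$\Re\phi(s)\le C+\Omega_0(|\Im s|),\qquad\Omega_0(t)=4\int_{(0,1]}\min(1,t^2x^2)\,\rho(dx).$$

Also $\int_0^\infty\Omega_0(t)t^{-2}dt=8\int_{(0,1]}x\,\rho(dx)<\infty$. By Lemma 5.1 we can choose the $\tau_k$ so that

$$\Theta(t):=\prod_k(1+t^2/\tau_k^2)\ge c(1+t)^2e^{\Omega_0(t)},\qquad t\ge0.\tag{2.3}$$

If $G$ is not flat, then $\widehat G(t)\ge e^{-1}\mathbb P(Z\le1/t)\ge ct^{-r}$ for some $r$ and all large $t$. Thus $x_0=0$ and $\Omega_0(t)\le8\phi(t)=O(\log t)$. In this case finitely many $\tau_k=1$ give (2.3).

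In the strip,

$$|1-s^2/\tau_k^2|\ge\Big(1-\frac1{4\tau_k^2}\Big)\Big(1+\frac{(\Im s)^2}{\tau_k^2}\Big),$$

so $e^\phi/\Pi$ is analytic and $O((1+|s|)^{-2})$ there. Inverting and shifting the line of integration, we see that it is the two-sided Laplace transform of a real function $\vartheta(x)=O(e^{-|x|/2})$ of integral one.

Let $u=(\Pi(\partial)\delta)(\cdot+x_0)$. On the imaginary axis the transform of $\vartheta*u$ is $O((1+|s|)^{-2})$ and equals $e^{\phi(s)}e^{x_0s}\widehat\delta(s)$. This expression is analytic in the right half-plane, continuous up to its boundary, and bounded by $e^{o(|s|)}$. By the Phragmén–Lindelöf principle it is $O((1+|s|)^{-2})$ throughout that half-plane. By the Paley–Wiener theorem, $\vartheta*u$ vanishes on $(-\infty,0)$.

Let $\rho_1$ be the restriction of $\rho$ to $(1,\infty)$, and put

$$\nu=e^{\|\rho_1\|}\sum_{k\ge0}\frac{(-\rho_1)^{*k}}{k!},\qquad\Delta=\nu*\vartheta*u .$$

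Then $\widehat\Delta\,\widehat G=\widehat\delta$. If $\mathbb EZ^2<\infty$, then $\rho_1$ and $|\nu|$ have finite second moments, and (T) applies to $\xi=\nu*\vartheta$. □

Since $\int_0^\infty t^{-2}\log\Theta(t)\,dt=\pi\sum_k1/\tau_k$, the function $\log\Theta$ is a weight. In particular $\Pi$ has exponential type zero.

## 3. The different cases

### 3.1. Arbitrary noise

We use the theorem of Fuchs (7): *if $\lambda_i>0$ and $\inf_i(\lambda_{i+1}-\lambda_i)>0$, then $\{t^{\lambda_i}e^{-t}\}$ is complete in $L^2(0,\infty)$ if and only if (1.2) holds.*

**Theorem 3.1.** *In both the continuous and the discrete case, a set satisfying (1.2) is determining for every $G$.*

*Proof.* Let $\delta=(f-f_0)*G$ satisfy $a_j(\delta)=0$ on $\Lambda$. By the bound following (2.2), $A$ belongs to the Hardy space $H^2$ of the half-plane $\Re z<1/2$. So $A(z)=\int_0^\infty e^{(z-1/2)t}H(t)\,dt$ for some $H\in L^2$, and $\int t^je^{-t/2}H(t)\,dt=0$ for $j\in\Lambda$. After rescaling $t$, the theorem of Fuchs gives $H=0$. □

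### 3.2. Continuous case with a noise that is not flat

**Lemma 3.1.** *Suppose that (1.2) fails. For infinitely many $\beta\in(0,1)$ there is a real $\delta_\beta\in C^\infty[0,\infty)$ whose Laguerre coefficients $a_j(\delta_\beta)$ vanish on $\Lambda$, and which satisfies*

$$\delta_\beta(x)\sim c_\beta x^{-1-\beta}\quad(c_\beta\ne0),\qquad\delta_\beta^{(k)}(x)=O(x^{-1-\beta-k})\quad(k\ge0).$$

*Proof.* For $0<b<2$, let $\mathcal S_b$ be the class of smooth functions on $(0,\infty)$ with $|t^kH^{(k)}(t)|\le C_kt^be^{-t/2}$ for all $k$. For $H\in\mathcal S_b$, the Hankel transform

$$\mathcal HH(x)=\int_0^\infty J_0(2\sqrt{xt})H(t)\,dt$$

is smooth on $[0,\infty)$, and

$$(\mathcal HH)^{(k)}(x)=O(x^{-1-b-k}).\tag{3.1}$$

To see this for $k=0$, split $H$ smoothly at $t\asymp1/x$. The part near zero contributes $O(x^{-1-b})$. In the other part, integrate by parts using $(\partial_t\,t\,\partial_t)^3J_0(2\sqrt{xt})=-x^3J_0(2\sqrt{xt})$. This gives $O(x^{-3}\int_{1/x}^\infty t^{b-3}dt)=O(x^{-1-b})$. The other values of $k$ follow from $x\partial_x\mathcal HH=-\mathcal H((tH)')$.

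Condition (1.2) also fails for the exponents $\lambda_i+3$. Hence there is a real nonzero $u\in L^2$ such that $W_0=t^3e^{-t}u$ has zero moments of all orders in $\Lambda$. Take a nonzero $\varphi\ge0$ in $C_c^\infty(2,3)$ and put $W_1(t)=\int W_0(ty)\varphi(y)\,dy$. Moving derivatives onto $\varphi$ and using Cauchy–Schwarz, we get

$$|(t\partial_t)^kW_1(t)|\le C_kt^{5/2}e^{-2t}.$$

The Mellin transform

$$\mathcal M(w)=\int t^wW_1(t)\,dt=\int t^wW_0(t)\,dt\int y^{-w-1}\varphi(y)\,dy$$

is analytic for $\Re w>-3$, vanishes on $\Lambda$, and is not identically zero. So $c=\mathcal M(-1-\beta)\ne0$ for all but finitely many $\beta\in(0,1)$. For such $\beta$ put

$$W(t)=t^\beta\int_t^\infty W_1(y)y^{-1-\beta}dy,\qquad H=e^tW,\qquad\delta_\beta=\mathcal HH .$$

We have $tW'=\beta W-W_1$, and $W-ct^\beta=O(t^{5/2})$ at zero. Therefore $H\in\mathcal S_\beta$ and $H-ct^\beta e^{-t}\in\mathcal S_{\beta+1}$. By (1, formula 13.1.5),

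$$\mathcal H(t^\beta e^{-t})(x)=\Gamma(1+\beta)\,{}_1F_1(1+\beta;1;-x)\sim\frac{\Gamma(1+\beta)}{\Gamma(-\beta)}\,x^{-1-\beta}.$$

With (3.1), this gives the required behaviour at infinity.

Finally, $\int_0^\infty e^{-sx}J_0(2\sqrt{xt})\,dx=s^{-1}e^{-t/s}$, so (2.1) becomes $A(z)=\int e^{zt}W(t)\,dt$. Thus

$$j!\,a_j(\delta_\beta)=\int t^jW(t)\,dt=\frac{\mathcal M(j)}{j+1+\beta},$$

which is zero for $j\in\Lambda$. □

**Theorem 3.2.** *In the continuous case, let $G$ be infinitely divisible and not flat. Then $\Lambda$ is determining if and only if (1.2) holds. If (1.2) fails and $\mathbb EZ^2<\infty$, then $\Lambda$ is blind.*

*Proof.* Sufficiency is Theorem 3.1. Suppose that (1.2) fails, and take $\Pi$ of finite degree $D$ from Lemma 2.3. By (C), some combination $\delta$ of the $\delta_\beta$ satisfies

$$\int\delta=0,\qquad\delta^{(k)}(0)=0\quad(k\le D),\qquad\delta\sim cx^{-1-\beta}\quad(c>0).$$

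Extend it by zero to the negative axis. Then $[\delta]$ is bounded and integrable, and $\Pi(\partial)\delta=\delta+O(x^{-2})$. Lemmas 2.3 and 2.2 finish the proof. □

### 3.3. Discrete case

**Theorem 3.3.** *In the discrete case, suppose that the characteristic function of $Z$ has no real zero. Then $\Lambda$ is determining if and only if (1.2) holds. If (1.2) fails and $\mathbb EZ^2<\infty$, then $\Lambda$ is blind.*

*Proof.* Suppose that (1.2) fails. With $\theta=1-p$, form the Poisson mixtures

$$d_\beta(k)=\int_0^\infty e^{-x/\theta}\frac{(x/\theta)^k}{k!}\,\delta_\beta(x)\,dx .$$

Concentration of the gamma law gives $d_\beta(k)\sim c_\beta\theta^{-\beta}k^{-1-\beta}$. Also $\sum_kd_\beta(k)(1-\theta s)^k=\widehat{\delta_\beta}(s)$ near $s=1$. Comparing (2.1) with (2.2), we see that the Meixner coefficients of $d_\beta$ vanish on $\Lambda$.

The function $g(w)=\mathbb Ew^Z$ has no zero on the unit circle, so it has finitely many in the disc. By (C), choose a combination $d\sim ck^{-1-\beta}$, $c>0$, whose generating function $\widetilde d$ vanishes at $1$ and at these zeros, with multiplicity. Then $\widetilde d/g$ is analytic in the disc and continuous on its closure.

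By Wiener's lemma, the Fourier coefficients $\xi$ of $1/g$ on the circle are summable. Hence $\Delta=\xi*d$ is summable, is carried by $\mathbb N$, has mass zero, and satisfies $\Delta*G=d$. If $\mathbb EZ^2<\infty$, Wiener's lemma with polynomial weights gives $\sum k^2|\xi(k)|<\infty$, and (T) shows that $\Delta$ is eventually positive. Apply Lemma 2.2. □

The hypothesis holds for every infinitely divisible law on $\mathbb N$.

### 3.4. Continuous case with a flat noise

**Theorem 3.4.** *Let $\kappa:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\kappa(t)=t^{o(1)}$ at infinity.*

*(a) If (1.3) holds and $\lambda_{i+1}-\lambda_i\le\lambda_i^{1/4}\kappa(\lambda_i)$ for large $i$, then $\Lambda$ is determining for every flat $G$.*

*(b) If (1.3) fails and $\lambda_{i+1}-\lambda_i\ge\lambda_i^{1/4}\kappa(\lambda_i)$ for large $i$, then $\Lambda$ is determining for no infinitely divisible $G$. It is blind for every such $G$ with $\mathbb EZ^2<\infty$.*

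*Proof of (a).* Let $\delta=(f-f_0)*G$, and suppose that $a_j=a_j(\delta)$ vanishes on $\Lambda$. We first show that all the $a_j$ are small. For large $j\notin\Lambda$ put

$$\gamma=(2j)^{1/4}\kappa(2j),\qquad k=\lfloor j/(8\gamma^2)\rfloor .$$

Let $j_0=j$, and let $j_1<\dots<j_k$ be the next $k$ elements of $\Lambda$. By induction, $j_l-j\le l\gamma\le j$.

The divided difference $a[j_0,\dots,j_k]$ equals $a_j/\prod_{l\ge1}(j-j_l)$. It is also a convex combination of the numbers $\nabla^ka_i/k!$ with $i\ge j$. This follows by induction on $j_k-j_0$, since for any missing integer $y$ between the extreme nodes,

$$(j_k-j_0)\,a[j_0,\dots,j_k]=(y-j_0)\,a[j_0,\dots,j_{k-1},y]+(j_k-y)\,a[y,j_1,\dots,j_k].$$

Lemma 2.1 now gives

$$|a_j|\le\|\delta\|\Big(\frac{2k\gamma^2}j\Big)^{k/2}\le\|\delta\|\,2^{-k}\le C\exp\Big(-\frac{c\sqrt j}{\kappa(2j)^2}\Big).\tag{3.2}$$

In particular $A$ is infinitely differentiable on $[0,1]$. We have $\widehat G(x^{-2})\le\mathbb P(Z\le x)+e^{-1/x}$, so flatness gives $\liminf_{s\to\infty}s^r\widehat G(s)=0$ for every $r$. As $|A(z)|\le2s\widehat G(s)$ on $[0,1)$, Taylor's formula forces all derivatives of $A$ at $1$ to vanish. Therefore

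$$\sum_jj^ra_j=0,\qquad r=0,1,2,\dots\tag{3.3}$$

Let $\mu_r=\sum_jj^r|a_j|$. By (3.2), each term with $j\le r^4$ is at most $(Cr\kappa(2r^4)^2)^{2r}$. Each term with $j>r^4$ is at most $C\exp(j^{1/4}\log j-j^{1/3})$, which is summable. Hence $\mu_r^{1/(2r)}\le Cr\kappa(2r^4)^2$, and (1.3) gives $\sum_r\mu_r^{-1/(2r)}=\infty$.

Carleman's criterion (17) says that a measure on $[0,\infty)$ whose moments satisfy this condition is the only measure on $[0,\infty)$ with those moments. By (3.3), the measures on $\mathbb N$ with masses $a_j^+$ and $a_j^-$ have the same moments, bounded by $\mu_r$. They are therefore equal, so $A\equiv0$. □

*Proof of (b).* We interpolate rapidly decreasing sequences on $\Lambda$ by coefficients of functions to which Lemma 2.3 applies. We then use this to correct functions with a positive tail.

**Step 1: notation.** Take $\Pi$, $\Theta$ and $[\,\cdot\,]$ from Lemma 2.3. Put $q(t)=\int_0^t\kappa(y)^{-2}dy$. This function is concave and subadditive, with $t/\kappa(t)^2\le q(t)\le t$. Since (1.3) fails, $q$ is a weight and $\kappa\to\infty$. Fix

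$$M=4000,\qquad K=729M^2,\qquad\Omega(t)=Kq(12t)+\sqrt t+\log\Theta(et).$$

By Lemma 5.1 there is an $\Omega$-cut-off $\chi$ equal to one on $1/M\le|v|\le M$ and supported in $1/(2M)\le|v|\le2M$. With $I_N=\{j:N^2\le j<(N+1)^2\}$, define

$$\|c\|_*=\sum_{N\ge1}e^{Kq(N)}\Big(\sum_{j\in\Lambda\cap I_N}c_j^2\Big)^{1/2}.$$

For large $N$, put

$$\gamma=\lfloor\sqrt N\kappa(N)/8\rfloor=N^{1/2+o(1)},\qquad\sigma=N/\gamma=N^{1/2+o(1)}.$$

Then $\sigma^2\le81q(N)$, and the elements of $\Lambda$ in $[(N-2)^2,\infty)$ are at least $5\gamma$ apart.

Let $c$ be a real sequence supported in $\Lambda\cap I_N$. With $\psi(j)=(1-|j|/\gamma)_+$, put

$$b_j=\sum_\lambda c_\lambda\big(\psi(j-\lambda)-\psi(j-\lambda-2\gamma)\big),\qquad b=\sum_jb_jL_j,\qquad\delta_c(x)=\chi(\sqrt x/\sigma)\,b(x).$$

Note that $b_j=c_j$ for all $j\in\Lambda$. We claim that for all large $N$,

$$\|a(\delta_c)-c\|_*\le\tfrac12\|c\|_*,\qquad[\delta_c](x)\le e^{-x}\|c\|_*.\tag{3.4}$$

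By linearity we may assume $\sum c_\lambda^2=1$, so that $\|c\|_*=e^{Kq(N)}$. Then $\sum|b_i|\le3N$, and $b_i\ne0$ implies $N-\frac12\le\sqrt i\le N+\frac32$.

**Step 2: the nearby blocks.** Let $e_j=\sum_{i\le j}b_i$. On each of the disjoint intervals $[\lambda-\gamma,\lambda+3\gamma)$ we have $|\nabla b_j|\le|c_\lambda|/\gamma$ and $|e_j|\le\gamma|c_\lambda|$. Both quantities vanish elsewhere. By (5.1),

$$\int xb^2e^{-x}dx\le8\gamma\sigma^2,\qquad\int x^{-1}b^2e^{-x}dx\le8\gamma/\sigma^2 .$$

Put $R=b-\delta_c$ and $R_j=\int RL_je^{-x}dx$. We have $|R|\le|b|$, and $R(x)=0$ unless $x/\sigma^2+\sigma^2/x\ge M^2$. Parseval's identity and (5.1) give

$$\sum_jR_j^2\le\frac{16\gamma}{M^2},\qquad\sum_{j\ge(N-2)^2}(\nabla R_j)^2\le\frac2{N^2}\,8\gamma\sigma^2=\frac{16}\gamma .$$

For each $\lambda$,

$$R_\lambda^2\le\sum_{j=\lambda}^{\lambda+\gamma-1}\Big(\frac{R_j^2}\gamma+|R_{j+1}^2-R_j^2|\Big).$$

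Sum over $\lambda\in\Lambda$ with $\lambda\ge(N-2)^2$. The windows are disjoint, so Cauchy–Schwarz bounds the total by $16/M^2+32/M\le48/M$.

On $\Lambda$ we have $a_j(\delta_c)-c_j=-R_j$. Also $q(N+2)-q(N)\to0$. Hence the five blocks $I_{N-2},\dots,I_{N+2}$ contribute to $\|a(\delta_c)-c\|_*$ at most

$$e^{Kq(N+2)}\sqrt{240/M}\le\big(\tfrac14+o(1)\big)e^{Kq(N)} .$$

**Step 3: the other blocks.** Let $j\in I_{N'}$ with $d=|N'-N|\ge3$. If $b_i\ne0$, then $|\sqrt j-\sqrt i|\ge d/2$ and $|j-i|\ge dN/4$. Lemma 5.2 gives

$$|a_j(\delta_c)|\le CN\Big(4^{-dN/4}+e^{-Kq(d)-\sqrt{\sigma d/12}}\Big).$$

Since $q(N')\le q(N)+q(d)$, these blocks contribute at most

$$Ce^{Kq(N)}\sum_{d\ge3}N\sqrt{N+d}\,\Big(e^{Kd}4^{-dN/4}+e^{-\sqrt{\sigma d/12}}\Big)=o\big(e^{Kq(N)}\big).$$

This proves the first inequality in (3.4).

**Step 4: the size of $\delta_c$.** On the support of $\delta_c$ we have $\sigma/(2M)\le\sqrt x\le2M\sigma$. If $|\zeta-x|\le1$, then $|\Im\sqrt\zeta|\le x^{-1/2}\le2M/\sigma$. By (5.2), $|b(\zeta)|\le CNe^{x+10M\gamma}$. Lemma 5.3 then gives

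$$e^x[\delta_c](x)\le CNe^{8M^2\sigma^2+10M\gamma}\le e^{9M^2\sigma^2}\le e^{Kq(N)}$$

for large $N$, because $\gamma+\log N=o(\sigma^2)$. This completes the proof of (3.4).

**Step 5: exact interpolation.** Choose $N_0$ so that for $N\ge N_0$, (3.4) holds and $\delta_c$ vanishes on $[0,x_0+3]$. Let $\Lambda'=\Lambda\cap[N_0^2,\infty)$, and let $\mathcal C$ be the Banach space of sequences on $\Lambda'$ with $\|c\|_*<\infty$. For $c\in\mathcal C$ put

$$Vc=\sum_{N\ge N_0}\delta_{c1_{I_N}} .$$

The sum is locally finite, hence smooth, and $[Vc]\le e^{-x}\|c\|_*$. By (3.4), the operator $c\mapsto a(Vc)|_{\Lambda'}$ is within $1/2$ of the identity of $\mathcal C$. It is therefore onto.

**Step 6: conclusion.** Let $\chi_0$ be an $\Omega$-cut-off equal to one for $v^2\le x_0+3$. For $\beta\in(0,1)$ and $x\ge0$, put

$$U(x)=\int_0^1e^{-xy}y^\beta dy,\qquad w_\beta(x)=\big(1-\chi_0(\sqrt x)\big)U(x).$$

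We have $[U]\le\Theta(1)U$. With Lemma 5.3, this shows that $[w_\beta]$ is bounded and integrable. Moreover,

$$0\le a_i(U)=\int_0^1\frac{y^{i+\beta}}{(1+y)^{i+1}}\,dy\le2^{-i}.$$

Expand $U=\sum_ia_i(U)L_i$ in $L^2(e^{-x}dx)$. Using Lemma 5.2 for $i<j/4$ and Cauchy–Schwarz for the other terms, we get

$$|a_j(w_\beta)|\le C\big(2^{-j/4}+e^{-\Omega(\sqrt j/12)}\big).$$

Hence $\|a(w_\beta)\|_*<\infty$. By Step 5 there is $c\in\mathcal C$ such that the coefficients of $v_\beta=w_\beta-Vc$ vanish on $\Lambda'$. Extended by zero, $v_\beta$ satisfies the hypotheses of Lemma 2.3. As $x\to\infty$,

$$\Pi(\partial)v_\beta(x)=\int_0^1\Pi(y)e^{-xy}y^\beta dy+O(e^{-x})\sim\Gamma(1+\beta)\,x^{-1-\beta}.$$

By (C), some combination $\delta$ of the $v_\beta$ has integral zero, has $a_j(\delta)=0$ on the finite set $\Lambda\setminus\Lambda'$, and satisfies $\Pi(\partial)\delta\sim c'x^{-1-\beta}$ with $c'>0$. Lemmas 2.3 and 2.2 finish the proof. □

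## 4. Illustrations

**The two models of (15).** The first has an exponential null and $\chi_1^2$ noise. The second has a Poisson null and geometric noise. Theorems 3.2 and 3.3 show that, for each of these nulls, the test is consistent against all alternatives if and only if (1.2) holds.

For an arithmetic progression of step $d$, the integrand in (1.2) is of order $r^{2/d-2}$. So the even components suffice, as do the odd ones, even after finitely many are removed. One component in three does not suffice.

**Lognormal, inverse Gaussian and shifted gamma noise.** These laws are flat, have finite variance, and are infinitely divisible; see (18) for the lognormal law. Take

$$\lambda_i=\lfloor i^{4/3}(\log i)^b\rfloor,\qquad i\ge3,\quad b\ge0 .$$

The gaps are of order $\lambda_i^{1/4}(\log\lambda_i)^{3b/4}$. By Theorem 3.4 this set is determining for $b\le2/3$ and blind for $b>2/3$. Likewise, for $\alpha\ge1$, the set $\{\lfloor i^\alpha\rfloor\}$ is determining if and only if $\alpha\le4/3$.

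**Shifted observations.** For any $Z\ge0$ and $\varepsilon>0$, the law of $Z+\varepsilon$ is flat. So the Laguerre components of indices $\lfloor i^{4/3}\rfloor$, computed from $X+\varepsilon$, give a consistent test for every noise. The proof of Theorem 3.4(a) does not use a density for $Y$, so this also applies to count data.

**Uniform noise.** Infinite divisibility cannot be dropped from Theorem 3.2. The uniform law on $[0,1]$ is not flat, yet every $\Lambda$ with bounded gaps is determining for it. Indeed, the argument for (3.2) with constant $\gamma$ gives exponential decay of $a_j$, so $A$ is analytic at $z=1$. Since $\widehat G(2\pi il)=0$ for integers $l\ne0$, the zeros of $A$ accumulate at $1$, and $A\equiv0$.

These results concern consistency, and do not compare the finite-sample power of different determining sets. We also leave open the exact threshold for continuous noise that is not infinitely divisible.

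## 5. Appendix: Cut-off functions and Laguerre polynomials

**Cut-off functions.** Let $\Omega$ be a weight. An *$\Omega$-cut-off* is a compactly supported function $\chi:\mathbb R\to[0,1]$ of the form

$$\chi(v)=\int_{\mathbb R}\cos(tv)\,\check\chi(t)\,dt,\qquad\int|\check\chi(t)|\,e^{\Omega(|t|)}dt<\infty .$$

The following construction goes back to Ingham (11).

**Lemma 5.1.** *There are $\tau_k\ge1$ with $\sum1/\tau_k<\infty$ and $\prod(1+t^2/\tau_k^2)\ge ce^{\Omega(t)}$ for $t\ge0$. For every symmetric compact set $E$ and every $\varepsilon>0$, there is an $\Omega$-cut-off equal to one on $E$ and supported within distance $\varepsilon$ of $E$.*

*Proof.* Put $\Omega_1(t)=\Omega(t)+2\log(1+t)$ and $\tau_k=\inf\{t\ge1:\Omega_1(et)\ge k\}$. At most $\Omega_1(et)$ of the $\tau_k$ are smaller than $t$, so $\sum1/\tau_k\le\int_1^\infty\Omega_1(et)t^{-2}dt<\infty$. For $t\ge e$, at least $\Omega_1(t)-1$ of them are at most $t/e$. This gives the lower bound for the product.

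Choose $k_0$ with $\sum_{k\ge k_0}1/\tau_k<\varepsilon/2$. The sum of independent uniform variables on $[-1/\tau_k,1/\tau_k]$, $k\ge k_0$, has a characteristic function bounded in modulus by $\prod_{k\ge k_0}\min(1,\tau_k/|t|)\le Ce^{-\Omega_1(|t|)}$. Convolve its law with the indicator of the $\varepsilon/2$-neighbourhood of $E$. □

**Laguerre polynomials.** Write $\langle u,v\rangle=\int_0^\infty uv\,e^{-x}dx$ and $u_j=\langle u,L_j\rangle$. The polynomials $P_j=L_j^{(1)}/\sqrt{j+1}$ form an orthonormal basis for $xe^{-x}dx$, and $xP_j=\sqrt{j+1}\,(L_j-L_{j+1})$; see (1). It follows that

$$\int xu^2e^{-x}dx=\sum_j(j+1)(\nabla u_j)^2,\qquad\int\frac{u^2}x\,e^{-x}dx=\sum_j\frac{(u_0+\dots+u_j)^2}{j+1}.\tag{5.1}$$

The first identity holds for $u\in L^2((1+x)e^{-x}dx)$, and the second for polynomials with $\sum u_j=0$.

We also have the classical representation

$$L_j(\zeta)=\frac{e^\zeta}{j!}\int_0^\infty J_0(2\sqrt{\zeta t})\,t^je^{-t}dt .$$

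Put $y=|\Im\sqrt\zeta|$. Using $|J_0(w)|\le e^{|\Im w|}$ and $2\sqrt t\le N+t/N$, we get

$$|L_j(\zeta)|\le e^{\Re\zeta+yN}(1-y/N)^{-j-1}\le e^{\Re\zeta+5yN}\qquad(y\le1,\ N\ge2,\ j<2N^2).\tag{5.2}$$

**Lemma 5.2.** *Let $\chi$ be an $\Omega$-cut-off. Uniformly in $\sigma\ge1$ and in $i,j$,*

$$\big|\langle\chi(\sqrt{\cdot}/\sigma)L_i,L_j\rangle\big|\le C\Big(4^{-|j-i|}+e^{-\Omega(\sigma|\sqrt j-\sqrt i|/6)}\Big).$$

*Proof.* We may assume $i<j$. The recurrence $xL_l=-(l+1)L_{l+1}+(2l+1)L_l-lL_{l-1}$ shows that $\langle x^kL_i,L_j\rangle$ vanishes for $k<j-i$, and that its modulus is at most $(4(i+k))^k$. For $k\ge j-i$ we have $(i+k)/k^2\le(\sqrt j-\sqrt i)^{-2}$.

Expand the cosine and use $(2k)!\ge(2k/e)^{2k}$. For $|t|\le(\sqrt j-\sqrt i)/6$ this gives

$$\big|\langle\cos(t\sqrt\cdot)L_i,L_j\rangle\big|\le\sum_{k\ge j-i}\Big(\frac{e^2t^2(i+k)}{k^2}\Big)^k\le2\cdot4^{-(j-i)} .$$

For all other $t$ the left side is at most one. Replace $t$ by $t/\sigma$ and integrate against $\check\chi$. □

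**Lemma 5.3.** *Let $\chi$ be an $\Omega$-cut-off with $\Omega(t)\ge\sqrt t+\log\Theta(et)$. Uniformly in $\sigma\ge1$, $x\ge2$ and entire functions $u$,*

$$\big[\chi(\sqrt\cdot/\sigma)\,u\big](x)\le C\max_{|\zeta-x|\le1}|u(\zeta)| .$$

*Proof.* Call the maximum $B$. On the disc $|\zeta-x|\le r\le1$ we have $|\cos(t\sqrt\zeta/\sigma)|\le e^{|t|r}$. Cauchy's estimate with $r=\min(1,k/|t|)$ bounds the $k$-th derivative of $\cos(t\sqrt\cdot/\sigma)u$ at $x$ by $Be^k(k!+|t|^k)$.

Since $\Pi$ has exponential type zero, $\sum|\pi_k|e^kk!<\infty$. Also $\sum|\pi_k|(e|t|)^k=\Theta(e|t|)$. Sum over $k$ and integrate against $|\check\chi|$. □

## References

(1) Abramowitz, M. and Stegun, I. A. (1972). *Handbook of Mathematical Functions.* Dover, New York.

(2) Adve, A. (2023). Density criteria for Fourier uniqueness phenomena in $\mathbf R^d$. arXiv:2306.07475.

(3) Boas, R. P. and Pollard, H. (1946). Properties equivalent to the completeness of $\{e^{-t}t^{\lambda_n}\}$. *Bull. Amer. Math. Soc.* **52**, 348–351.

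(4) Boas, R. P. and Pollard, H. (1948). The multiplicative completion of sets of functions. *Bull. Amer. Math. Soc.* **54**, 518–522.

(5) Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* **35**, 1907–1930.

(6) Carleson, L. (1952). Sets of uniqueness for functions regular in the unit circle. *Acta Math.* **87**, 325–345.

(7) Fuchs, W. H. J. (1946). On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.* **42**, 91–105.

(8) Ganguly, P. and Thangavelu, S. (2020). Theorems of Chernoff and Ingham for certain eigenfunction expansions. arXiv:2011.09940.

(9) Holzmann, H., Bissantz, N. and Munk, A. (2007). Density testing in a contaminated sample. *J. Multivariate Anal.* **98**, 57–75.

(10) Horváth, Á. P. (2010). Müntz-type theorems on the half-line with weights. arXiv:1009.5777.

(11) Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9**, 29–32.

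(12) Kulikov, A., Nazarov, F. and Sodin, M. (2023). Fourier uniqueness and non-uniqueness pairs. arXiv:2306.14013.

(13) Langovoy, M. (2007). Data-driven efficient score tests for deconvolution problems. arXiv:0707.0861.

(14) Ledwina, T. (1994). Data-driven version of Neyman's smooth test of fit. *J. Amer. Statist. Assoc.* **89**, 1000–1005.

(15) Pommeret, D. (2009). Testing distribution in deconvolution problems. arXiv:0901.4186.

(16) Ramos, J. P. G. and Sousa, M. (2022). Fourier uniqueness pairs of powers of integers. *J. Eur. Math. Soc.* **24**, 4327–4351.

(17) Shohat, J. A. and Tamarkin, J. D. (1943). *The Problem of Moments.* American Mathematical Society, New York.

(18) Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. *Scand. Actuarial J.*, 121–148.
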